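# Optimal ensemble size and subpolynomial neural operators for inverse scattering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ensemble Kalman inversion searches for the unknown in the span of $J$ samples from a prior. We determine how large $J$ must be for this span to fit scattering data with noise level $\delta$. The main tool is a general theorem. Given $n$ holomorphic functionals on a fixed ball around a Cameron–Martin vector, the complex span of $O(n)$ complex Gaussian samples contains, with high probability, a point at which all $n$ functionals take exactly their values at the center. For three-dimensional media in $H^\alpha$, $\alpha>3/2$, at fixed wavenumber and arbitrary contrast, it follows that $J\asymp(\log\delta^{-1}/\log\log\delta^{-1})^4$ samples suffice to fit the far-field pattern by an admissible complex medium. No subspace of smaller order has this property. On the span, the forward map has a $\delta$-accurate neural operator surrogate with $\delta^{-o(1)}$ parameters in an adapted basis. For $\alpha>3$, minimizers of the resulting Tikhonov functional recover the medium at the optimal rate. Convergence of the Kalman iteration itself is not addressed.

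## 1 Introduction

A derivative-free method for inverse scattering involves two reductions. The unknown medium is restricted to a finite-dimensional space, and the forward map is replaced by a surrogate. Furuya and Wang [10] proposed a method of this kind, with a neural operator as the surrogate and Ensemble Kalman Inversion (EKI) as the solver. They close by recalling that all EKI iterates remain in the span $\mathcal A$ of the initial ensemble.

This raises a basic question: how large must the ensemble be for $\mathcal A$ to contain a medium that explains the data? Inverse scattering is exponentially unstable, so its stability estimates are useful only when the misfit is very small. A space of dimension $J$ approximates a ball of $H^\alpha$ in three dimensions no better than $J^{-\alpha/3}$ in $L^2$. Fitting the data to accuracy $\delta$ by approximating the medium therefore leads to a dimension polynomial in $1/\delta$. We show that a polylogarithmic dimension is enough, and we find its exact order.

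### 1.1 Related works

Operator learning can suffer from a curse of parametric complexity [20]. For the far-field map, [10] constructs neural operators of logarithmic depth and bounded width when the Born iteration is a contraction. Their rank is determined by the truncation error of the Green function and is not shown to be logarithmic. A related analysis for the Dirichlet-to-Neumann map appears in [18].

The subspace property of EKI was proved in [16]. Its relation to Tikhonov regularization is developed in [4, 16, 23]. Parzer and Scherzer [23] obtain order-optimal rates for linear problems, with an ensemble that grows like a negative power of the regularization parameter. Al Ghattas and Sanz-Alonso [3] bound the ensemble size for a single Kalman update. Other works optimize the subspace [14] or modify the iteration so that it can leave it [5]. Meng [22] combines a low-rank space with an ensemble Kalman filter for inverse scattering. The linear approximation properties of Gaussian subspaces are well understood [13, 15].

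For nonlinear problems, convergence of discretized regularization is proved in [9] for the Calderón problem and in [8] for scattering. In [9], which allows discontinuous coefficients, the mesh size is a power of the noise level. The complementary question of how many random measurements determine a finite-dimensional unknown is studied in [1]. We know of no earlier theorem that fits nonlinear scattering data of finitely smooth media in a space of polylogarithmic dimension.

### 1.2 Our results and contributions

Throughout the paper, $\delta>0$ is sufficiently small and

$$m=\log(1/\delta),\qquad K=\lceil 4m/\log m\rceil .$$

Theorem 3.1 is the central result. It states that $n$ holomorphic constraints can be met exactly in the complex span of $10(n+M)$ Gaussian samples, with coefficients controlled by the Cameron–Martin norm of the target. The number $M$ depends only on the prior, on this norm, and on the radius of holomorphy. Nothing is assumed about the size, degree or conditioning of the constraints.

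We apply it in three dimensions, at fixed wavenumber, to media in a ball of $H^\alpha$ with $\operatorname{Im}q\ge0$. The contrast need not be small.

- For $\alpha>3/2$, the span of $20K^4$ samples contains an admissible fit of accuracy $\delta$, with probability tending to one. The order $K^4$ is optimal among all random or deterministic subspaces (Theorem 4.1).
- On the admissible part of this span, a neural operator with $\exp(C\sqrt{m\log m})=\delta^{-o(1)}$ parameters approximates the forward map to accuracy $\delta$. The count includes the rank (Theorem 5.1).
- For $\alpha>3$, Tikhonov regularization with this ensemble and this surrogate has $L^2$ error $O(K^{-\alpha})$, which no method can improve (Theorem 6.1).

The prior must contain the true medium in its Cameron–Martin space, and the fitted medium may be complex even when the true one is real. The surrogate is subpolynomial; we do not show that it is polylogarithmic. Our results concern the search space and the minimizers of the Tikhonov functional, not the dynamics of EKI.

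The proof of Theorem 3.1 moves along a fiber of the holomorphic map. One ingredient is a martingale confined to the fiber, an idea used by Klartag [17] to prove a waist inequality. The other is an estimate for the probability that a hyperplane misses the fiber; see [2] for earlier work on images of analytic sets counted without multiplicity.

Section 2 describes the scattering problem. Section 3 proves the general theorem, and Section 4 determines the ensemble size. Section 5 constructs the surrogate, and Section 6 treats the inverse problem.

## 2 Scattering problem

### 2.1 The forward map

Fix $k>0$ and a smooth domain $D\Subset B_R\subset\mathbb R^3$, where $B_R$ is the ball of radius $R$ about the origin. A medium has refractive index $1+q$, with $q\in L^\infty(D;\mathbb C)$ extended by zero. Set

$$\Phi(x,y)=\frac{e^{ik|x-y|}}{4\pi|x-y|},\qquad Vu=k^2\int_D\Phi(\cdot,y)u(y)\,dy,\qquad T_q=q(I-Vq)^{-1}.$$

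The operator $V$ maps $L^2(D)$ into $H^2_{\rm loc}(\mathbb R^3)$ and $L^\infty(D)$ into $C^1(\overline D)$. It is compact on $L^2(D)$ and symmetric for the bilinear pairing. The far-field pattern for incident direction $\theta$, observed in direction $-\theta'$, is

$$F(q)(\theta',\theta)=\frac{k^2}{4\pi}\int_D e^{ik\theta'\cdot y}\,T_q\big(e^{ik\theta\cdot(\cdot)}\big)(y)\,dy .$$

We measure it in $L^2(\mathbb S^2\times\mathbb S^2)$. The resolvent identity gives

$$\int_D v_2\,(T_{q_1}-T_{q_2})v_1=\int_D(q_1-q_2)u_1u_2,\qquad u_j=(I-Vq_j)^{-1}v_j. \tag{1}$$

Fix $\chi\in C_c^\infty(D)$ equal to one on a nonempty open set $D_0$. We choose the origin so that $\overline{B_{2R_0}}\subset D_0$ for some $R_0>0$. For $\alpha>3/2$ and any $S>0$, the class of true media is

$$\mathcal K=\{q\in H^\alpha(\mathbb R^3;\mathbb C):\ \operatorname{supp}q\subset D_0,\ \|q\|_{H^\alpha}\le S,\ \operatorname{Im}q\ge0\}.$$

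Put $Q=\sup_{\mathcal K}\|q\|_\infty$. Outside Section 3, constants may depend on $k,\alpha,S,\chi$ and the geometry.

**Lemma 2.1.** *There are $r_0\in(0,1]$ and $\Lambda$ such that $\|(I-Vq)^{-1}\|_{L^2\to L^2}\le\Lambda$ on the convex set*

$$\mathcal Q=\{q\in L^\infty(D;\mathbb C):\ \|q\|_\infty\le Q+1,\ \operatorname{Im}q\ge-r_0\}.$$

*Proof.* Suppose first that $\operatorname{Im}q\ge0$. Green's formula, Rellich's lemma and unique continuation show that $I-Vq$ is injective [7, Chapter 8]; the sign of $\operatorname{Re}(1+q)$ plays no role. It is therefore invertible.

If the inverses were not uniformly bounded, there would be such $q_j$ and unit vectors $u_j$ with $u_j-Vq_ju_j\to0$. Along a subsequence, $q_j\to q$ weakly-$*$ and, by compactness of $V$, $u_j\to u$ in $L^2$. Then $u=Vqu$ with $\|u\|=1$ and $\operatorname{Im}q\ge0$, a contradiction. A Neumann series extends the bound to $\operatorname{Im}q\ge-r_0$. $\square$

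We call the elements of $\mathcal Q$ *admissible*. By the lemma, $F$ is holomorphic near $\mathcal Q$, and $F,F',F''$ are bounded on $\mathcal Q$.

### 2.2 Spherical waves

Let $Y_a$ be real orthonormal spherical harmonics of degree $l(a)$, and put

$$\psi_a(x)=\int_{\mathbb S^2}e^{ikx\cdot\theta}Y_a(\theta)\,d\theta=4\pi i^{l(a)}j_{l(a)}(k|x|)Y_a(x/|x|).$$

These functions are orthogonal on every ball about the origin. For bounded $t$ we have $j_l(t)=t^l(1+O(1/l))/(2l+1)!!$. Hence, on any fixed such ball and for $L\ge2$,

$$\sum_{l(a)\ge L}\|\psi_a\|_{L^2}^2\le CL^{-L},\qquad \|\psi_a\|_{L^2}\ge L^{-CL}\quad\text{if } l(a)<L. \tag{2}$$

The coefficient of $Y_a\otimes Y_b$ in $F(q)$ is $\frac{k^2}{4\pi}\int_D\psi_aT_q\psi_b$. Let $\Pi_L$ retain the $L^4$ coefficients with $l(a),l(b)<L$. By (2),

$$\|F(q)-\Pi_KF(q)\|\le CK^{-K/2}\le\delta/4,\qquad q\in\mathcal Q. \tag{3}$$

### 2.3 The Gaussian ensemble

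A standard complex Gaussian variable has density $\pi^{-1}e^{-|z|^2}$. With independent variables $\gamma_{j\nu}$ of this kind, define

$$\xi_j(x)=\chi(x)\sum_{\nu\in(\pi/R)\mathbb Z^3}\langle\nu\rangle^{-\alpha}\gamma_{j\nu}e^{i\nu\cdot x},\qquad j=1,\dots,J, \tag{4}$$

where $\langle\nu\rangle=(1+|\nu|^2)^{1/2}$. The series converges in mean square in every $L^p$-Sobolev space of order $s<\alpha-3/2$ with $p<\infty$, and hence in $C(\overline D)$. We write

$$q_c=J^{-1/2}\sum_{j=1}^Jc_j\xi_j,\qquad \mathcal A=\{q_c:c\in\mathbb C^J\}. \tag{5}$$

Thus $|c|$ is the Cameron–Martin norm of $q_c$ for the empirical covariance. In a real implementation of EKI, $\mathcal A$ is the span of the $2J$ particles $\xi_j,i\xi_j$.

## 3 Gaussian ensembles and holomorphic maps

### 3.1 Main result

Let $X$ be a separable complex Banach space. Let $\xi=\sum_{\nu\ge1}\gamma_\nu e_\nu$ converge in mean square in $X$, where $e_\nu\in X$ and the $\gamma_\nu$ are independent standard complex Gaussians. Then

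$$\tau_M=\Big(\mathbb E\Big\|\sum_{\nu>M}\gamma_\nu e_\nu\Big\|^2\Big)^{1/2}\longrightarrow0 .$$

The vectors $\sum h_\nu e_\nu$ with $h\in\ell^2$ form the Cameron–Martin space. Let $\xi_j=\sum_\nu\gamma_{j\nu}e_\nu$ be independent copies of $\xi$, and define $q_c$ by (5).

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Let $q=\sum h_\nu e_\nu$ with $h\in\ell^2$, and let $\Psi:\{x\in X:\|x-q\|<r\}\to\mathbb C^n$ be holomorphic. Suppose that*

$$C_0|h|\tau_M<r,\qquad J\ge10(n+M).$$

*Then, with probability at least $1-C_0J^{-1/2}$, there is $c\in\mathbb C^J$ such that*

$$\Psi(q_c)=\Psi(q),\qquad |c|\le C_0|h|,\qquad \|q_c-q\|\le C_0|h|\tau_M .$$

**Remark 3.1.** The real analogue is false. On real functions, $\Psi(x)=\int(x-q)^2$ vanishes only at $q$, and a finite random span will in general miss $q$.

### 3.2 Two lemmas on analytic sets

In this subsection, $g$ is a standard complex Gaussian vector in $\mathbb C^N$, $g\cdot z=\sum g_jz_j$, and $\rho=2/\sqrt N$. We fix a holomorphic map

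$$f:\{z\in\mathbb C^N:|z|<3/\sqrt N\}\to\mathbb C^p,\qquad f(0)=0,\qquad p\le N/2,$$

and put $Z=\{z:f(z)=0,\ |z|\le\rho\}$. The first lemma shows that $g\cdot z$ attains a prescribed small value on $Z$ exactly. The second shows that it attains the value one approximately.

**Lemma 3.1.** *For every $\lambda\in\mathbb C$, the probability that no $z\in Z$ satisfies $g\cdot z=\lambda$ is at most $\sqrt\pi|\lambda|/\rho$.*

*Proof.* Every irreducible component of $\{f=0\}$ has positive dimension. Let $\Sigma=Z\cap\{|z|=\rho\}$. The maximum principle on analytic sets [6] gives $|\varphi(0)|\le\max_\Sigma|\varphi|$ for every $\varphi$ holomorphic near $Z$. By the Hahn–Banach and Riesz theorems, there is a measure $\mu$ on $\Sigma$, of total variation at most one, with $\varphi(0)=\int\varphi\,d\mu$ for all such $\varphi$.

If the hyperplane $g\cdot z=\lambda$ misses $Z$, we may take $\varphi(z)=\lambda/(\lambda-g\cdot z)$. This gives

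$$1\le\int_\Sigma\frac{|\lambda|}{|\lambda-g\cdot z|}\,d|\mu|(z).$$

The measure $\mu$ does not depend on $g$. For $z\in\Sigma$, the variable $g\cdot z$ has the law of $\rho\gamma$, with $\gamma$ standard. By rearrangement,

$$\mathbb E|\lambda-\rho\gamma|^{-1}\le\mathbb E|\rho\gamma|^{-1}=\sqrt\pi/\rho .$$

Markov's inequality completes the proof. $\square$

**Lemma 3.2.** *Let $0<s\le1$. With probability at least $1-C/(Ns^2)$, where $C$ is absolute, some $z\in Z$ satisfies $|g\cdot z-1|\le s$.*

*Proof.* Put $\kappa=N-p\ge N/2$. For $|z|\le\rho$, let $P(z)$ be an orthogonal projection of rank $\kappa$ with range in $\ker f'(z)$. Gram–Schmidt orthogonalization provides a Borel choice. For $|z|>\rho$, let $P(z)$ be a fixed orthogonal projection of rank $\kappa$.

Take independent complex Gaussian vectors $b_1,\dots,b_T$ with covariance $I/T$, and define

$$z_0=0,\qquad \Delta_l=\kappa^{-1}P(z_{l-1})b_l,\qquad z_l=z_{l-1}+\Delta_l,\qquad B_l=b_1+\dots+b_l .$$

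We realize $g$ as $\overline{B_T}$, so that $g\cdot z_T=\langle z_T,B_T\rangle$.

*Size of the walk.* Given the past, $|\Delta_l|^2$ has mean $1/(\kappa T)$ and variance $1/(\kappa^3T^2)$. Hence $\mathbb E|z_l|^2\le1/\kappa$. The martingale $|z_l|^2-l/(\kappa T)$ has increments

$$2\operatorname{Re}\langle\Delta_l,z_{l-1}\rangle+|\Delta_l|^2-1/(\kappa T),$$

so its final variance is at most $C\kappa^{-3}$. Since $\rho^2\ge2/\kappa$, Doob's inequality gives

$$\mathbb P\big(\max_l|z_l|>\rho\big)\le C/N. \tag{6}$$

*Correlation with $g$.* The martingale $\langle z_l,B_l\rangle-l/T$ has increments

$$\langle z_{l-1},b_l\rangle+\langle\Delta_l,B_{l-1}\rangle+\big(\kappa|\Delta_l|^2-1/T\big).$$

Summed over $l$, the second moments of these three terms are at most $1/\kappa$, $N/\kappa^2$ and $1/(\kappa T)$, respectively. Therefore

$$\mathbb P(|g\cdot z_T-1|>s)\le C/(Ns^2). \tag{7}$$

*The constraint.* Choose $\tilde f\in C_c^\infty(\mathbb C^N;\mathbb C^p)$ equal to $f$ near $\{|z|\le\rho\}$. Let $\sigma$ be the first $l$ with $|z_l|>\rho$. For $l\le\sigma$, holomorphy and $f'(z_{l-1})\Delta_l=0$ give

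$$\tilde f(z_l)-\tilde f(z_{l-1})=\tfrac12f''(z_{l-1})[\Delta_l,\Delta_l]+O(|\Delta_l|^3).$$

The vectors $\Delta_l$ and $i\Delta_l$ have the same conditional law, and $f''$ is complex bilinear. The quadratic terms are thus martingale differences, each with second moment $O(T^{-2})$. Each remainder has mean absolute value $O(T^{-3/2})$. It follows that $\mathbb E|\tilde f(z_{T\wedge\sigma})|=O(T^{-1/2})$. The constants here may depend on $f$ and $N$, but not on $T$.

The law of $g$ does not depend on $T$. Letting $T\to\infty$ and using (6) and (7), we find for every $\epsilon>0$ that

$$\mathbb P\big(\exists z:\ |z|\le\rho,\ |g\cdot z-1|\le s,\ |f(z)|\le\epsilon\big)\ge1-C/(Ns^2).$$

By compactness, these events decrease to the required event as $\epsilon\to0$. $\square$

### 3.3 Proof of Theorem 3.1

We may assume $h\ne0$.

**Step 1.** We separate the direction of $q$ from the rest of each sample. Put

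$$g_j=|h|^{-1}\sum_\nu\gamma_{j\nu}\overline{h_\nu},\qquad \gamma'_{j\nu}=\gamma_{j\nu}-g_jh_\nu/|h|,\qquad \eta_j=\sum_{\nu>M}\gamma'_{j\nu}e_\nu .$$

The $g_j$ are independent standard complex Gaussians, independent of the family $\gamma'$, and

$$\xi_j=g_j\,q/|h|+\sum_{\nu\le M}\gamma'_{j\nu}e_\nu+\eta_j. \tag{8}$$

The vector $\eta_j$ is the conditional expectation of $\sum_{\nu>M}\gamma_{j\nu}e_\nu$ given $\gamma'$. Jensen's inequality and the equivalence of Gaussian moments give $\mathbb E\|\eta_j\|^2\le\tau_M^2$ and $\mathbb E\|\eta_j\|^4\le C\tau_M^4$.

Choose disjoint index sets $I_1,\dots,I_5$ of size $N=\lfloor J/5\rfloor\ge2(n+M)$. By Chebyshev's inequality, outside an event of probability $C/N$ we have $\sum_{j\in I_i}\|\eta_j\|^2\le4N\tau_M^2$ for all $i$. Hence

$$\Big\|\sum_{j\in I_i}z_j\eta_j\Big\|\le6\tau_M\qquad\text{for } |z|\le3/\sqrt N. \tag{9}$$

We condition on a value of $\gamma'$ for which (9) holds.

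**Step 2.** We replace $q$ gradually by samples, while keeping $\Psi$ fixed. Starting from $x_0=q$ and $\lambda_0=1$, we construct

$$x_i=\lambda_iq+|h|\sum_{j\in I_1\cup\dots\cup I_i}z_j\xi_j,\qquad \Psi(x_i)=\Psi(q),\qquad \|x_i-q\|\le6i|h|\tau_M. \tag{10}$$

Given $x_{i-1}$, define for $z\in\mathbb C^{I_i}$ with $|z|<3/\sqrt N$

$$f_i(z)=\Big(\Psi\Big(x_{i-1}+|h|\sum_jz_j\eta_j\Big)-\Psi(q),\ \Big(\sum_jz_j\gamma'_{j\nu}\Big)_{\nu\le M}\Big)\in\mathbb C^{n+M}.$$

By (9), this map is well defined and holomorphic when $C_0\ge30$, and $f_i(0)=0$. Write $g^{(i)}=(g_j)_{j\in I_i}$. If $f_i(z)=0$, then (8) shows that $x_i=x_{i-1}+|h|\sum z_j\eta_j$ satisfies (10) with

$$\lambda_i=\lambda_{i-1}-g^{(i)}\cdot z .$$

**Step 3.** We choose each $z$ measurably from the compact set of valid choices. Then $f_i$ depends only on $\gamma'$ and the earlier blocks, so it is independent of $g^{(i)}$.

For $i\le4$, apply Lemma 3.2 to $z\mapsto f_i(\lambda_{i-1}z)$ with $s=N^{-1/4}$. Except with probability $CN^{-1/2}$, we obtain a zero of $f_i$ with $|z|\le2/\sqrt N$ and $|\lambda_i|\le N^{-1/4}|\lambda_{i-1}|$. Thus $|\lambda_4|\le1/N$.

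For $i=5$, apply Lemma 3.1 with $\lambda=\lambda_4$. Except with probability $N^{-1/2}$, we obtain $\lambda_5=0$.

Set $z_j=0$ for the unused indices. Then $x_5=q_c$ with $c=\sqrt J\,|h|\,z$, and $|c|^2\le20(J/N)|h|^2$. This proves the theorem. $\square$

## 4 Optimal ensemble size for the scattering problem

### 4.1 Main result

We call $q'$ a *$\delta$-fit* of $q$ if $q'\in\mathcal Q$ and $\|F(q')-F(q)\|\le\delta$.

**Theorem 4.1.** *Let $\alpha>3/2$, and let $\delta$ be sufficiently small.*

1. *Let $J\ge20K^4$ and $q\in\mathcal K$. With probability at least $1-CJ^{-1/2}$, the span of the ensemble (4) contains a $\delta$-fit $q_c$ of $q$ with $|c|\le C$.*
2. *Suppose that a random complex subspace of $L^\infty(D)$ of dimension at most $J$ contains, for each $q\in\mathcal K$, a $\delta$-fit of $q$ with probability at least $1/2$. Then $J\ge K^4/C$.*
3. *There is a single subspace of dimension at most $CK^8m$ that contains a $\delta$-fit of every $q\in\mathcal K$.*

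### 4.2 Proof of Theorem 4.1

**Step 1. The upper bounds.** Take $X=C(\overline D)$ and $e_\nu=\langle\nu\rangle^{-\alpha}\chi e^{i\nu\cdot x}$, ordered by $|\nu|$. Since $q=\chi q$, its Fourier series gives $q=\sum h_\nu e_\nu$ with $|h|\le CS$. The ball of radius $r_0$ about $q$ lies in $\mathcal Q$. Apply Theorem 3.1 with $\Psi=\Pi_KF$ and $n=M=K^4$. Its hypothesis holds for small $\delta$ because $\tau_M\to0$. Part 1 now follows from (3).

For part 3, the set $\Pi_KF(\mathcal K)$ is bounded in $\mathbb C^{K^4}$. It has a $\delta/4$-net formed by the images of at most $(C/\delta)^{2K^4}$ media in $\mathcal K$. Take $\lceil CK^4m\rceil$ independent ensembles of size $20K^4$. Each matches a given net point exactly with probability at least $1/2$. By a union bound, some realization matches every net point. By (3), the sum of its spans has the required property.

**Step 2. Many independent directions in the data.** The lower bound rests on the following lemma. It uses double scattering from small inclusions to make of order $L^4$ far-field coefficients vary independently.

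**Lemma 4.1.** *For large $L$, there are a real $q_0$ with $\|q_0\|_{H^\alpha}\le S/2$ and a real vector space $W$ of real $H^\alpha$ functions, all supported in $\overline{B_{2R_0}}$, such that*

$$\dim W\ge L^4/4,\qquad \|F'(q_0)f\|\ge L^{-CL}\|f\|_{H^\alpha}\quad\text{for } f\in W.$$

*Proof.* Let $\psi=(\psi_a)_{l(a)<L}$. This is an entire function with values in $\mathbb C^{L^2}$, and $|\psi(z)|\le Ce^{k|z|}$ by Bessel's inequality. For a complex symmetric matrix $w$ of Frobenius norm one, put $w(x,y)=\psi(x)^Tw\,\psi(y)$.

We use the following consequence of Cauchy's estimates. For fixed $A\ge1$ and large $L$, an entire function bounded by $Ce^{2k|z|}$ differs on $B_{2R_0}$ from its Taylor polynomial of degree $AL$ by at most $L^{-AL/2}$.

*(a) A node at which $w$ is visible.* Let $\rho=L^{-3}$, and let $\{x_j\}$ be a maximal $\rho$-separated subset of $\overline{B_{R_0}}$. For a unit vector $v$, (2) gives $\sup_{B_{R_0}}|v\cdot\psi|\ge L^{-CL}$. Approximate $v\cdot\psi$ by its Taylor polynomial of degree $AL$, with $A$ large. Markov's polynomial inequality and $\rho(AL)^2\to0$ then give $\max_j|v\cdot\psi(x_j)|\ge L^{-CL}$.

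Applying this to the largest row of $w$, we find a node $x_*$ with $|w\psi(x_*)|\ge L^{-CL}$. By (2) again, there is a real unit vector $e$ such that $g(s)=w(x_*,x_*+se)$ satisfies $\max_{|s|\le2R_0}|g|\ge L^{-CL}$. Also $|g|\le e^{CL}$ on the complex disc $|s|\le L$. The three-circles theorem with radii $\rho/8$, $2R_0$ and $L$ yields

$$\max_{s\in\mathbb C,\ |s|\le\rho/8}|g(s)|\ge L^{-CL}. \tag{11}$$

*(b) The singularity at this node cannot cancel.* Put $H(y)=\sum_j\Phi(y,x_j)w(x_j,y)$. For real $s$ with $0<|s|\le\rho/4$,

$$4\pi s\,H(x_*+se)=E(s)+\operatorname{sgn}(s)\cos(ks)g(s),$$

where $E$ is holomorphic and bounded by $L^C$ on $|s|<\rho/2$. Indeed, for $x_j\ne x_*$, both roots of the quadratic polynomial $s\mapsto|x_*-x_j+se|^2$ have modulus $|x_*-x_j|\ge\rho$.

Suppose that $|H(x_*+se)|\le\epsilon\le1$ for real $\rho/8\le|s|\le\rho/4$. Apply the two-constants theorem to $E\pm\cos(ks)g$ and the segments $\pm[\rho/8,\rho/4]$. Both functions are at most $L^C\epsilon^\vartheta$ on $|s|\le\rho/8$, where $\vartheta>0$ is absolute. Subtracting them and using (11), we conclude that

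$$|H(y)|\ge L^{-C_1L} \tag{12}$$

at some $y\in B_{R_0+\rho}$ whose distance from every node is at least $\rho/8$.

*(c) The medium.* Fix $0\le\beta\in C_c^\infty(B_1)$ with integral one, and set

$$\ell=L^{-(C_1+1)L},\qquad t=\ell^{\alpha+7},\qquad q_0(x)=t\sum_j\ell^{-3}\beta\big((x-x_j)/\ell\big).$$

Then $\|q_0\|_{H^\alpha}\to0$ and $\|q_0\|_\infty^2\le Ct\ell$. Let $u=(I-Vq_0)^{-1}\psi$ and $p_w=u^Twu$. At the point $y$ in (12), the Born series gives

$$p_w(y)=w(y,y)+2k^2tH(y)+O(L^Ct\ell).$$

Now require the Taylor coefficients of $x\mapsto w(x,x)$ to vanish up to degree $A'L$, where $A'$ is a constant with $L^{-A'L/2}\le t\ell$. These are $O(L^3)$ linear conditions. They leave a space of symmetric matrices of dimension at least $L^4/4$.

For every unit $w$ in this space, $|p_w(y)|\ge k^2tL^{-C_1L}$. Since $\|p_w\|_{C^1}\le C$, a bump $f$ of radius $L^{-CL}$ at $y$ satisfies $|\int fp_w|\ge L^{-C'L}\|f\|_{H^\alpha}$. By (1),

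$$\sum_{a,b}w_{ab}\,(F'(q_0)f)_{ab}=\frac{k^2}{4\pi}\int fp_w .$$

By duality, $\mathsf A=\Pi_LF'(q_0)$ has at least $L^4/4$ singular values of size at least $L^{-CL}$ on the complex $H^\alpha$ functions supported in $\overline{B_{2R_0}}$. For real $f_1,f_2$,

$$\|\mathsf A(f_1+if_2)\|^2\le2\|\mathsf Af_1\|^2+2\|\mathsf Af_2\|^2 .$$

The min–max principle therefore gives the required real subspace. $\square$

**Step 3. Counting.** Let $\epsilon=L^{-CL}$ be the constant in Lemma 4.1. Since $F''$ is bounded,

$$\|F(q_0+f)-F(q_0+f')\|\ge\tfrac\epsilon2\|f-f'\|_{H^\alpha}$$

on the ball of radius $\epsilon/C$ in $W$. All these media belong to $\mathcal K$.

Choose $L=\lfloor c_1K\rfloor$, with $c_1>0$ so small that $\epsilon\ge\delta^{1/8}$. A volume argument gives at least $\delta^{-L^4/8}$ media in $\mathcal K$ whose far fields are $3\delta$-separated.

Some realization of the subspace in part 2 contains $\delta$-fits of at least half of them. Since $F$ is Lipschitz on $\mathcal Q$, these fits are $\delta/C$-separated in $L^\infty$. They lie in a ball of radius $Q+1$ in a space of real dimension at most $2J$. Hence $(C/\delta)^{2J}\ge\frac12\delta^{-L^4/8}$, which proves part 2. $\square$

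## 5 Neural operators on the span of the ensemble

### 5.1 Definition of neural operators

We use the architecture of [10, Definition 3.1], with output on $\mathbb S^2\times\mathbb S^2$. The input is $(\operatorname{Re}q,\operatorname{Im}q)$. Given real orthonormal functions $\varphi_1,\dots,\varphi_N$ on $D$, a hidden layer is

$$v\mapsto\sigma\Big(Av+\sum_{i,j\le N}C_{ij}\langle\varphi_j,v\rangle\varphi_i+\sum_{i\le N}b_i\varphi_i\Big),\qquad \sigma(t)=\max\{t,0\}^2 .$$

Here $A$ and $C_{ij}$ are matrices and the $b_i$ are vectors. The output layer maps the coefficients $\langle\varphi_j,v\rangle$ affinely into the span of $N$ orthonormal functions on $\mathbb S^2\times\mathbb S^2$. We call $N$ the rank. The parameters are the entries of all these matrices and vectors.

### 5.2 Quantitative approximation theorem

**Theorem 5.1.** *Let $\mathcal A\subset L^\infty(D)$ be any complex subspace of dimension $J\ge2$. For small $\delta$, there is a neural operator $G$, with basis functions depending on $\mathcal A$, such that*

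$$\sup_{q\in\mathcal A\cap\mathcal Q}\|G(q)-F(q)\|\le\delta .$$

*Its depth is at most $Cm$ and its width is at most $CK^2$. Its rank and its number of parameters are at most $\exp(C\sqrt{m\log J})$.*

As in [10], the network unrolls an iteration. We run it in a reduced basis; compare [19].

*Proof.* **Step 1.** Put $\epsilon=\exp(-\sqrt{m\log J})$ and $p=\lceil2\sqrt{m/\log J}\rceil$, so that $\epsilon^p\le\delta^2$. Let $W_0$ be spanned by the $\psi_a$ with $l(a)<K$ and by the piecewise affine functions on a grid of side $\sqrt\epsilon/C$. Let $P_0$ be the orthogonal projection onto $W_0$ in $L^2(D)$, and put $U=(I-P_0)V$. Since $V$ maps into $H^2_{\rm loc}$,

$$\|U\|\le\epsilon/(Q+1),\qquad \dim W_0\le C\epsilon^{-3/2}+K^2 .$$

For a basis $\xi_1,\dots,\xi_J$ of $\mathcal A$, define

$$W=\operatorname{span}\{(U\xi_{j_1})\cdots(U\xi_{j_i})w:\ w\in W_0,\ 0\le i<p\}.$$

Then $\dim W\le2J^{p-1}\dim W_0\le\exp(C\sqrt{m\log J})$.

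Let $q\in\mathcal A\cap\mathcal Q$, $l(b)<K$, and $u_b=(I-Vq)^{-1}\psi_b$. We have $u_b=w+Uqu_b$, where $w=\psi_b+P_0Vqu_b\in W_0$. Iterating this identity $p$ times gives $\operatorname{dist}(u_b,W)\le\delta^2\|u_b\|$.

**Step 2.** Let $P$ be the orthogonal projection onto $W$, and put $A_q=I-PVq$. This operator is within $\epsilon$ of $I-Vq$, so $\|A_q^{-1}\|\le2\Lambda$. Since $A_qu_b=\psi_b+(I-P)u_b$,

$$\|u_b-A_q^{-1}\psi_b\|\le C\delta^2\|\psi_b\| .$$

With $t=(1+(Q+1)\|V\|)^{-2}$, the iteration

$$v\mapsto v+t\,(I-\overline q\,V^*P)(\psi_b-v+PVqv) \tag{13}$$

has fixed point $A_q^{-1}\psi_b$ and contracts by the factor $1-t/(4\Lambda^2)$. Starting from zero, after $Cm$ steps it gives $v_b$ with $\|v_b-u_b\|\le C\delta^2\|\psi_b\|$. Define

$$G(q)=\frac{k^2}{4\pi}\sum_{l(a),l(b)<K}\Big(\int_D\psi_a\,q\,v_b\Big)Y_a\otimes Y_b .$$

Because $\sum_a\|\psi_a\|^2<\infty$, (3) gives $\|G(q)-F(q)\|\le C\delta^2+\delta/4\le\delta$.

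**Step 3.** Let the $\varphi_i$ span the constants and the real and imaginary parts of $W+V^*W$. Enlarge this family if necessary so that $N\ge K^4$. Then $PV$, $V^*P$, the biases $\psi_b$ and the output map have the required form.

The identities $x^2=\sigma(x)+\sigma(-x)$ and $4xy=(x+y)^2-(x-y)^2$ realize pointwise products exactly. Taking $y=1$ realizes the identity map. Each step of (13) therefore uses a bounded number of layers and channels. Running the $K^2$ iterations in parallel gives the stated depth and width. The number of parameters is at most $CmK^4N^2$. $\square$

## 6 Application to the inverse scattering problem

Let $\mathcal A$ be the span of the ensemble (4), and let $G$ be given by Theorem 5.1. For data $y$, consider the Tikhonov functional with empirical covariance,

$$\mathcal J(c)=\delta^{-2}\|G(q_c)-y\|^2+|c|^2,\qquad q_c\in\mathcal Q .$$

It is continuous and coercive on a nonempty closed subset of $\mathbb C^J$, so it has a minimizer.

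**Theorem 6.1.** *Let $\alpha>3$, $J=20K^4$ and $q^\dagger\in\mathcal K$, and let $\delta$ be sufficiently small. With probability at least $1-CJ^{-1/2}$, for all $y$ with $\|y-F(q^\dagger)\|\le\delta$, every minimizer $c^*$ of $\mathcal J$ satisfies*

$$\|q_{c^*}-q^\dagger\|_{L^2}\le CK^{-\alpha}.$$

*The surrogate has at most $\exp(C\sqrt{m\log m})$ parameters. At this noise level, every reconstruction method has worst-case error at least $K^{-\alpha}/C$ on $\mathcal K$.*

We need a stability estimate that allows a negative imaginary part. It follows the method of [12, 24]. We write $\hat f(\omega)=\int fe^{-i\omega\cdot x}dx$.

**Lemma 6.1.** *Let $q_1,q_2\in\mathcal Q$ satisfy $\|\hat q_j\|_{L^1}\le A$ and $\|F(q_1)-F(q_2)\|\le A\delta$. Put $f=q_1-q_2$. There is $c_2>0$ such that, for $\delta$ small depending on $A$,*

$$\|\hat f\|_{L^2}\le C_Ae^{-c_2K}+2\|\hat f\|_{L^2(|\omega|>c_2K)} .$$

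*Proof.* **Step 1.** Let $B=B_{4R}$, and let $u_j\in L^2(B)$ solve $\Delta u_j+k^2(1+q_j)u_j=0$. Then $v_j=u_j-Vq_ju_j$ solves the free equation in $B$, with $\|v_j\|_{L^2(B)}\le C\|u_j\|_{L^2(B)}$.

Expand $v_j$ in the $\psi_a$. The part of degree at least $L$ has norm at most $C4^{-L}\|v_j\|_{L^2(B)}$ on $B_R$. By (2), the remaining coefficients have $\ell^2$ norm at most $L^{CL}\|v_j\|_{L^2(B)}$. Taking $L$ to be a small multiple of $K$ and using (1), we obtain, for some $c_3>0$,

$$\Big|\int fu_1u_2\Big|\le C_A\big(\delta L^{CL}+4^{-L}\big)\|u_1\|\|u_2\|\le C_Ae^{-c_3K}\|u_1\|\|u_2\|. \tag{14}$$

**Step 2.** Let $\zeta\in\mathbb C^3$ satisfy $\zeta\cdot\zeta=k^2$ and $|\operatorname{Im}\zeta|=\tau$. We use Hähner's periodic construction [11]. Take the cube of side $8R$ about the origin with one axis parallel to $\operatorname{Im}\zeta$. Let $\Gamma$ be its Fourier lattice, shifted by half a step along that axis. Then $\big||\eta|^2+2\zeta\cdot\eta\big|\ge\tau/C$ on $\Gamma$. Hence

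$$E_\zeta g=(8R)^{-3}\sum_{\eta\in\Gamma}\frac{\hat g(\eta)e^{i\eta\cdot x}}{|\eta|^2+2\zeta\cdot\eta}$$

has $L^2$ operator norm at most $C/\tau$ and satisfies $(\Delta+2i\zeta\cdot\nabla)E_\zeta g=-g$. For large $\tau$, we obtain solutions

$$u_j=e^{i\zeta\cdot x}(1+r_j),\qquad r_j=\sum_{p\ge1}(k^2E_\zeta q_j)^p1,\qquad \|u_j\|_{L^2(B)}\le Ce^{4R\tau}.$$

Fix $\phi\in C_c^\infty(B)$ equal to one on $D$. For $g$ supported in $\overline D$, we have $\hat g=(2\pi)^{-3}\hat\phi*\hat g$. Moreover, uniformly in $\Gamma$,

$$\sum_{\eta\in\Gamma}|\hat\phi(\omega-\eta)||\hat\phi(\eta-\omega')|\le C\langle\omega-\omega'\rangle^{-4}.$$

It follows that $|\widehat{\phi E_\zeta g}|\le C\tau^{-1}\langle\cdot\rangle^{-4}*|\hat g|$. Summing the series for $r_j$, we find that $|\widehat{\phi r_j}|$ has a majorant of $L^1$ norm at most $C_A/\tau$. This majorant depends on $\zeta$ only through $\tau$.

**Step 3.** For $|\omega|\le\tau$, choose orthonormal $e,e'\perp\omega$, and construct $u_1,u_2$ with

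$$\zeta_{1,2}=-\omega/2\pm\Big(\sqrt{k^2+\tau^2-|\omega|^2/4}\;e+i\tau e'\Big).$$

Then $u_1u_2=e^{-i\omega\cdot x}(1+r_1)(1+r_2)$. By (14),

$$|\hat f(\omega)|\le C_Ae^{8R\tau-c_3K}+(|\hat f|*\varrho)(\omega),$$

where $\varrho\ge0$ is independent of $\omega$ and $\|\varrho\|_{L^1}\le C_A/\tau$. Take $\tau=c_2K$ with $c_2$ small, and take the $L^2$ norm over $|\omega|\le\tau$. By Young's inequality, the last term contributes at most $\frac12\|\hat f\|_{L^2}$ and can be absorbed. $\square$

*Proof of Theorem 6.1.* The fit from Theorem 4.1 has $\|G(q_c)-y\|\le3\delta$ and $|c|\le C$. Thus $\mathcal J(c^*)\le C$, and

$$|c^*|\le C,\qquad \|F(q_{c^*})-F(q^\dagger)\|\le C\delta .$$

Consider the Gaussian matrices $(\gamma_{j\nu})$ with $j\le J$ and $2^i\le\langle\nu\rangle<2^{i+1}$. Outside an event of probability $Ce^{-J}$, their norms are at most $C(\sqrt J+2^{3i/2})$ for all $i\ge0$ [25, Section 4.4]. Write $q_{c^*}=\chi\sum_\nu a_\nu e^{i\nu\cdot x}$. Then

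$$\Big(\sum_{2^i\le\langle\nu\rangle<2^{i+1}}|a_\nu|^2\Big)^{1/2}\le C2^{-i\alpha}\big(1+2^{3i/2}J^{-1/2}\big).$$

Since $\alpha>3$, this gives $\sum|a_\nu|\le C$, and so $\|\hat q_{c^*}\|_{L^1}\le C$. Since $J\ge K^3$ and $\hat\chi$ decays rapidly, it also gives $\|\hat q_{c^*}\|_{L^2(|\omega|>c_2K)}\le CK^{-\alpha}$. The same two bounds hold for $q^\dagger\in\mathcal K$. Lemma 6.1 proves the error estimate, and Theorem 5.1 gives the parameter count.

For optimality we use Mandache's construction [21]. Let $\beta\ge0$ be a small nonzero smooth function, invariant under rotations about the $x_3$-axis and supported in $B_{R_0}$ away from that axis. With azimuthal angle $\varphi$, put

$$q_1=i\beta,\qquad q_2=i\beta+(2K)^{-\alpha}e^{2iK\varphi}\beta .$$

Both belong to $\mathcal K$, and $\|q_1-q_2\|_{L^2}\ge K^{-\alpha}/C$. Each term in the Neumann expansion of $T_{q_2}-T_{q_1}$ about $q_1$ raises the azimuthal frequency by a positive multiple of $2K$. Hence $\Pi_KF(q_1)=\Pi_KF(q_2)$. By (3), the datum $y=F(q_1)$ is within $\delta$ of both far fields, so no method can distinguish the two media. $\square$
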